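\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Par}{\operatorname{Pareto}}
\newcommand{\toas}{\xrightarrow{\text{a.s.}}}
\newcommand{\bO}{\mathrm{O}}
\newcommand{\so}{\mathrm{o}}
\newcommand{\slim}{\operatorname{lim}^{*}}
\newcommand{\slimsup}{\operatorname{lim\,sup}^{*}}

\title{What geometric records estimate when extremes cluster}
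\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether the geometric records of a stationary heavy-tailed time series determine its tail index, as they do for independent data. They do not. For any $\gamma<\gamma'$, we construct a geometrically mixing sequence with Pareto marginals of index $\gamma$ whose entire sequence of geometric records has a law equivalent to that of an independent Pareto sample of index $\gamma'$. We then prove a strong law for the geometric records of weakly dependent regularly varying sequences, and obtain the almost sure limit of the estimator of Alcalde, Gouet, Lafuente, L\'opez and Sanz. The limit is never below the tail index, and we characterize equality. For GARCH(1,1) returns it is strictly larger for every choice of the tuning parameters. The cause is that clustering acts on geometric records as random right censoring. One extra bit of timing information per measured item yields a strongly consistent and asymptotically normal estimator, with valid confidence intervals and no loss of asymptotic precision for independent data.
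\end{abstract}

\noindent\textbf{Keywords:} Tail index, Geometric records, Regularly varying time series, Extremal index, Identifiability, GARCH

\section{Introduction}

Heavy tails and serial dependence often appear together. In financial returns, river flows and network traffic, a large observation tends to be accompanied by others. The size of such observations is described by the tail index, that is, the number $\gamma>0$ for which the marginal survival function has the Pareto-type form
\begin{equation}\label{eq_ptype}
\Fb(x)=x^{-\gamma}L(x),\qquad L\text{ slowly varying at infinity}.
\end{equation}
For estimators of $\gamma$ based on order statistics, weak dependence is a minor difficulty. Hill's estimator \cite{Hill75} remains consistent, although its variance changes \cite{Hsing91,RS98}.

The tail index can also be estimated from record values \cite{Berred92}. Recently, Alcalde et al.\ \cite{AGLLS} proposed to use geometric records \cite{Eliazar05,GLS12}, the observations that exceed $\delta$ times the previous maximum, for a fixed $\delta\in(0,1)$. Their estimator needs few fully measured items, and they prove that it is strongly consistent and asymptotically normal for independent and identically distributed (i.i.d.) data. They recommend it for on-line monitoring and apply it to daily returns of the Dow Jones index. In both settings extremes cluster. This suggests the question studied here: \emph{what does the estimator estimate under dependence, and can the tail index be recovered from geometric records at all?}

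The work closest to ours is that of Basrak, Planini\'c and Soulier \cite{BPS18}, who showed that the rescaled record times of a regularly varying stationary sequence converge in distribution to a compound Poisson process. In the opposite direction, Haiman \cite{Haiman87} gave conditions under which the records of a stationary sequence can be coupled with those of an i.i.d.\ sequence having the \emph{same} marginal law. Record-based estimators average over all time scales, so their behavior does not follow from the weak limit in \cite{BPS18}. We know of no earlier result on their limit under clustering, or on the identifiability of $\gamma$ from record-type values of a dependent sequence.

Our answer has three parts. First, the values of the geometric records do not identify the tail index (Theorem \ref{thm_twin}). If they look like those of an i.i.d.\ Pareto sample of index $\gamma'$, the true index may be any number in $(0,\gamma']$, even under geometric mixing and with exactly Pareto marginals. This rules out every estimator based on these values or on ordinary record values.

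Second, we compute the limit of the estimator of \cite{AGLLS} (Theorem \ref{thm_limit}). Without discretization it is
\[
\frac{\gamma}{1-\rho}\in\Big[\gamma,\frac{\gamma}{\theta}\Big],
\]
where $\theta$ is the extremal index and $\rho$ is the long-run proportion of geometric records that fall in the same cluster as the record with which they are compared. Any asymptotic error thus makes the tail look lighter than it is. For GARCH(1,1) returns the error is never zero (Theorem \ref{thm_garch}).

Third, the ratios of the geometric records to the current record behave as Pareto variables subject to independent right censoring, and the censored ones can be recognized from their times. The usual correction of Hill's estimator for censored data \cite{BGDF07} then restores consistency. We also prove asymptotic normality and give a confidence interval (Theorem \ref{thm_clt}). No additional item has to be measured.

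After fixing notation, we treat the exact Pareto case in Section \ref{sec_pareto} and general stationary sequences in Section \ref{sec_general}. Section \ref{sec_examples} contains an explicit example and the application to GARCH models, and Section \ref{sec_concl} concludes. Two lemmas on stochastic recurrences are proved in the Appendix.

\subsection{Notation and preliminaries}

We write $x_+=\max\{x,0\}$, $\log_+x=(\log x)_+$ and $1/0=\infty$. The letter $C$ denotes constants that may change from line to line. The law with survival function $(x/D)^{-\gamma}$, $x>D$, is denoted by $\Par(\gamma;D)$, and $\nu(du):=\gamma u^{-\gamma-1}du$ on $(0,\infty)$.

Let $\{X_t\}_{t\in\Z}$ be a strictly stationary sequence of positive random variables with survival function $\Fb$, observed from time $1$. Put $M_0:=0$, $M_j:=\max\{X_1,\dots,X_j\}$ and $Z_j:=X_j/M_{j-1}$. Time is divided into the windows $\mathcal I_k:=\{k^2,\dots,k^2+2k\}$, $k\ge1$.

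\begin{definition}
Fix $\delta\in(0,1)$. The observation $X_j$ is a \emph{geometric record} if $Z_j>\delta$. The values of the successive geometric records are denoted by $\mathbf Y=(Y_1,Y_2,\dots)$. For $j\in\mathcal I_k$, let $E_j:=\ind(M_{j-1}>M_{k^2-1})$. A geometric record is an \emph{echo} if $E_j=1$, that is, if the current record was set in its own window.
\end{definition}

The estimator $\hat\gamma^A_{\delta,m,n}$ of \cite{AGLLS} uses the first $n$ records above a level $A>0$ and their geometric near-records, discretized on a grid of ratio $a:=\delta^{-1/m}$, where $m\ge2$. Let
\[
J(z):=\sum_{k\ge0}\ind(z>\delta a^k).
\]
In the notation of \cite{AGLLS}, a near-record has index $V=J(Z_j)-1$, and a record other than the first has index $K=J(Z_j)-m-1$. Substituting these in \cite[Theorem 2.3]{AGLLS} gives
\begin{equation}\label{eq_source}
\hat\gamma^A_{\delta,m,n}=m\log_\delta\left(1-\frac{\sum_{j=2}^N\ind(Z_j>\delta)+\bO(1)}{\sum_{j=2}^NJ(Z_j)+\bO(1)}\right),
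\end{equation}
where $N+1$ is the time of the $(n+1)$-th record above $A$. The terms $\bO(1)$ do not depend on $n$ and come from the observations up to the first exceedance of $A$. The variant in \cite{AGLLS} for an incomplete last block has the same form, with $N$ the sample size. Letting $m\to\infty$ and dropping the initial terms leads to
\[
\hat\gamma_N:=\frac1{\Delta_N}\sum_{j=2}^N\ind(Z_j>\delta),\qquad \Delta_N:=\sum_{j=2}^N\log_+(Z_j/\delta).
\]

We work under the following conditions.
\begin{enumerate}[label=(C\arabic*)]
\item $\Fb$ satisfies \eqref{eq_ptype}, and all finite-dimensional distributions of $\{X_t\}$ are multivariate regularly varying.
\item The $\beta$-mixing coefficients $b(t)$ of $\{X_t\}$ decay geometrically.
\item $\displaystyle\varepsilon_k:=\limsup_{x\to\infty}\sum_{k\le t\le\log^2x}\prob(X_t>x\mid X_0>x)\to0$ as $k\to\infty$.
\end{enumerate}
Condition (C3) is a version of a condition of Smith \cite{Smith92}. See \cite{KSW19} for its verification, together with (C2), for functions of Markov chains under a drift condition.

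We recall some facts from Basrak and Segers \cite{BS09}. Under (C1) there is a nonnegative \emph{spectral tail process} $\{\Theta_t\}_{t\in\Z}$, with $\Theta_0=1$, such that for $s\le0\le t$,
\begin{equation}\label{eq_tail}
\lim_{x\to\infty}\frac{\E g(X_s/x,\dots,X_t/x)}{\Fb(x)}=\int\E g(u\Theta_s,\dots,u\Theta_t)\,\nu(du).
\end{equation}
Here $g(y_s,\dots,y_t)$ is any bounded measurable function that vanishes for $y_0\le c$, for some $c>0$, and is continuous at $(\nu\otimes\prob)$-almost every point $u(\Theta_s,\dots,\Theta_t)$. Moreover,
\begin{equation}\label{eq_timechange}
\prob(\Theta_{-t}\in B)=\E\big(\Theta_t^\gamma\,\ind(1/\Theta_t\in B)\big)\quad\text{for Borel sets }B\subseteq(0,\infty).
\end{equation}
Conditions (C2) and (C3) imply the anticlustering condition of \cite{BS09}, by Lemma \ref{lem_ui} a) below. Consequently, $\Theta_t\to0$ a.s.\ as $|t|\to\infty$, and the extremal index is
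\[
\theta=\E(1-W^\gamma)_+>0,\qquad\text{where }\ W:=\max_{t\ge1}\Theta_{-t};
\]
see also \cite[Sections 1 and 2]{BPS18}. The variable $W$ is the size, relative to a large observation, of the largest earlier member of its cluster. For i.i.d.\ data, $W=0$ and $\theta=1$.

For asymptotic normality only, we need a second-order condition. Let
\[
G_k(x):=\prob(X_0>\delta x,\ X_{-1}\le x,\dots,X_{-k}\le x),\qquad G(x):=G_{\lfloor\log^2x\rfloor}(x).
\]
\begin{enumerate}[label=(C\arabic*),start=4]
\item $\displaystyle G(x)-\gamma\int_x^\infty G(y)\,\frac{dy}{y}=\so\bigg(\frac{\Fb(x)}{\sqrt{\log x}}\bigg)$ as $x\to\infty$.
\end{enumerate}
This holds, for instance, if $G(x)=cx^{-\gamma}(1+\so((\log x)^{-1/2}))$ for some $c>0$.

\section{Geometric records of a dependent Pareto sequence}\label{sec_pareto}

In this section, we construct a Pareto sequence whose geometric records imitate those of a lighter-tailed independent sample. The idea is that $\mathbf Y$ does not change when observations that are not geometric records are deleted, while the marginal frequencies do. We delete such observations over random stretches of time.

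Fix $0<\gamma<\gamma'$, and define $p\in(0,1)$ by
\begin{equation}\label{eq_p}
\frac{p\,\delta^{\gamma'}}{1-p}=\frac{\gamma'}{\gamma}-1.
\end{equation}
Let $\{P_t\}_{t\in\Z}$ and $\{B_t\}_{t\in\Z}$ be independent i.i.d.\ sequences with laws $\Par(\gamma';1)$ and Bernoulli$(p)$. Consider the stationary solution of
\begin{equation}\label{eq_twin}
X_t=\sigma_tP_t,\qquad
\sigma_{t+1}=\begin{cases}\max\{\sigma_t,\delta X_t\}&\text{if }B_t=1,\\ 1&\text{if }B_t=0.\end{cases}
\end{equation}
Explicitly, $\sigma_t=\prod_{i=1}^{T_t}\max\{1,\delta P_{t-i}\}$, where $T_t$ is the number of initial ones in $B_{t-1},B_{t-2},\dots$. In the boundary case $\delta=1$, $\{\log X_t\}$ is an exponential autoregression of Lawrance and Lewis \cite{LL81}.

\begin{prop}\label{prop_twin}
The sequence \eqref{eq_twin} has $\Par(\gamma;1)$ marginals and satisfies (C1)--(C4).
\end{prop}
\begin{proof}
For $s\le0$ we have $\E\max\{1,\delta P_0\}^s=1+\delta^{\gamma'}s/(\gamma'-s)$. Since $\prob(T_0=k)=(1-p)p^k$, equation \eqref{eq_p} gives
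\[
\E\sigma_0^s=\frac{1-p}{1-p-p\delta^{\gamma'}s/(\gamma'-s)}
=\frac{\gamma}{\gamma'}\,\frac{\gamma'-s}{\gamma-s}
=\frac{\gamma}{\gamma'}+\Big(1-\frac{\gamma}{\gamma'}\Big)\frac{\gamma}{\gamma-s}.
\]
Therefore
\begin{equation}\label{eq_sigma}
\prob(\sigma_0=1)=\gamma/\gamma',\qquad \prob(\sigma_0>x)=(1-\gamma/\gamma')x^{-\gamma},\quad x\ge1.
\end{equation}
Also, $\E X_0^s=\E\sigma_0^s\,\E P_0^s=\gamma/(\gamma-s)$, which identifies the marginal law.

If $B_i=0$ for some $1\le i<t$, then $\{X_j\}_{j\ge t}$ coincides with the sequence obtained by restarting \eqref{eq_twin} from $\sigma_1=1$. The latter is independent of $\{X_j\}_{j\le0}$. Hence $b(t)\le2p^{t-1}$, which is (C2).

Finally, $\sigma_{t+1}=\Phi_t\sigma_t+1-B_t$, with $\Phi_t=B_t\max\{1,\delta P_t\}$. Both $\Phi_0$ and $P_0$ have finite moments of every positive order less than $\gamma'$, and $\E\Phi_0^q\to p<1$ as $q\downarrow0$. By \eqref{eq_sigma}, Lemma \ref{lem_sre} in the Appendix yields (C1), (C3) and (C4).
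\end{proof}

\begin{theorem}\label{thm_twin}
Let $0<\gamma<\gamma'$ and $\delta\in(0,1)$. Let $\mathsf P$ be the law of the infinite sequence $\mathbf Y$ for i.i.d.\ $\Par(\gamma';1)$ observations, and let $\mathsf Q$ be its law for the stationary $\Par(\gamma;1)$ sequence \eqref{eq_twin}. Then $\mathsf P$ and $\mathsf Q$ are mutually absolutely continuous, and
\[
\mathsf Q\ge\frac{\gamma}{\gamma'}\,\mathsf P.
\]
\end{theorem}
\begin{proof}
For $s\ge1$, let $\mathsf Q_s$ be the law of $\mathbf Y$ when \eqref{eq_twin} starts from $\sigma_1=s$. By induction,
\[
1\le\sigma_j\le\max\{s,\delta M_{j-1}\},\qquad j\ge1.
\]
Since $X_j\ge P_j$, we have $M_j\to\infty$, so there are infinitely many geometric records a.s. Given $\{(P_i,B_i)\}_{1\le i<j}$ and the event $\{X_j>\delta M_{j-1}\}$, the law of $X_j$ is $\Par(\gamma';\max\{\sigma_j,\delta M_{j-1}\})$. Note also that $M_{j-1}$ is the largest geometric record before time $j$.

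Put $\overline Y_i:=\max\{0,Y_1,\dots,Y_i\}$. Summing over the possible times of the $(i+1)$-th geometric record, we see that the law of $Y_{i+1}$ given $Y_1,\dots,Y_i$ is a mixture of laws $\Par(\gamma';d)$ with
\begin{equation}\label{eq_range}
\max\{1,\delta\overline Y_i\}\le d\le\max\{s,\delta\overline Y_i\}.
\end{equation}
The same argument with $\sigma_j\equiv1$ shows that, under $\mathsf P$, this conditional law is $\Par(\gamma';\max\{1,\delta\overline Y_i\})$. Thus $\mathsf Q_1=\mathsf P$. As $\mathsf Q=\int\mathsf Q_s\,\prob(\sigma_1\in ds)$, the stated inequality follows from \eqref{eq_sigma}.

For general $s$, \eqref{eq_range} shows that each conditional law under $\mathsf Q_s$ has density at most $s^{\gamma'}$ with respect to the one under $\mathsf P$. The two coincide once $\delta\overline Y_i\ge s$. So, for every measurable set $\mathcal A$,
\[
\mathsf Q_s(\mathcal A\cap\{\delta\overline Y_i\ge s\})\le s^{i\gamma'}\mathsf P(\mathcal A).
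\]
If $\mathsf P(\mathcal A)=0$, letting $i\to\infty$ gives $\mathsf Q_s(\mathcal A)=0$ for all $s$, and hence $\mathsf Q(\mathcal A)=0$.
\end{proof}

\begin{corollary}\label{cor_imposs}
\begin{enumerate}[a)]
\item No sequence of functions of $\mathbf Y$ is a consistent estimator of the tail index for all sequences with Pareto marginals that satisfy (C1)--(C4).
\item If a test based on $\mathbf Y$ has level $\alpha$ for all such sequences of index $\gamma$, then its power against i.i.d.\ $\Par(\gamma';1)$ data, with $\gamma'>\gamma$, is at most $\alpha\gamma'/\gamma$.
\end{enumerate}
\end{corollary}
\begin{proof}
Convergence to $\gamma'$ in $\mathsf P$-probability implies the same convergence in $\mathsf Q$-probability, because $\mathsf Q\ll\mathsf P$. This gives a). Part b) follows from $\mathsf P\le(\gamma'/\gamma)\mathsf Q$.
\end{proof}

\begin{remark}
For example, a $5\%$ test of $\gamma=2$, for which the variance is infinite, has power at most $7.5\%$ against an independent sample of index $3$, even if it sees infinitely many geometric records. Ordinary record values are functions of $\mathbf Y$, so the corollary also covers estimators such as those of \cite{Berred92}.
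\end{remark}

\section{Asymptotic properties for stationary Pareto-type samples}\label{sec_general}

We now turn to general sequences satisfying (C1)--(C3). Suppose that $X_j$ is $u$ times the record standing at the start of its window. The largest earlier member of its cluster is approximately $WX_j$, so $Z_j$ is approximately $\min\{u,1/W\}$, and $E_j$ tells whether $u$ has been censored by $1/W$. To make this precise, we first analyze one window, and then replace the windows by independent copies.

\begin{definition}
A function $f:[0,\infty)\times\{0,1\}\to\R$ is \emph{admissible} if:
\begin{enumerate}[i)]
\item $|f(z,e)|\le C\,\ind(z>c)(1+\log_+z)$ for some $C$ and some $c\in(0,1]$;
\item $f(\cdot,0)$ and $f(\cdot,1)$ have at most countably many discontinuities;
\item $\prob(\Theta_t=z)=0$ for every $t\ge1$ and every discontinuity $z$ of $f(\cdot,1)$.
\end{enumerate}
\end{definition}

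For admissible $f$, put $W_t:=\max_{i<t}\Theta_i$ and $f_t^u:=f\big(u\Theta_t/\max\{1,uW_t\},\ind(uW_t>1)\big)$. Define
\begin{align*}
\mu(f)&:=\int\E f_0^u\,\nu(du)=\int\E f\big(\min\{u,1/W\},\ind(uW>1)\big)\,\nu(du),\\
\tau^2(f)&:=\int\E\Big((f_0^u)^2+2\sum_{t\ge1}f_0^uf_t^u\Big)\,\nu(du).
\end{align*}
For $v>0$, direct integration gives
\begin{equation}\label{eq_mu}
\mu\big(\ind(z>v)\big)=v^{-\gamma}\prob(vW<1),\qquad
\mu\big(\ind(z>v,e=0)\big)=\E(v^{-\gamma}-W^\gamma)_+=\gamma\,\mu\big(\log_+(z/v)\big).
\end{equation}
The last equality follows from the first formula and $\log_+(z/v)=\int_v^\infty\ind(z>y)\,dy/y$. In particular, the function
\[
\psi(z,e):=\ind(z>\delta,e=0)-\gamma\log_+(z/\delta),
\]
which is always admissible, satisfies $\mu(\psi)=0$ whatever the law of $W$.

The contribution of $\ell$ observations that start under a record of size $x$ is
\[
\xi_f(x,\ell):=\sum_{s=1}^\ell f_s,\qquad f_s:=f\Big(\frac{X_s}{\max\{x,M_{s-1}\}},\ \ind(M_{s-1}>x)\Big).
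\]
We write $\lambda:=\ell\,\Fb(x)$, and we use $\slim$ and $\slimsup$ for limits as $x\to\infty$, $\ell\to\infty$ and $\lambda\to0$. The next four lemmas assume (C1)--(C3). They are proved in Section \ref{sec_proofs}.

\begin{lemma}\label{lem_ui}
Let $c\in(0,1]$ and $U:=\#\{1\le s\le\ell:X_s>cx\}+\log_+(M_\ell/x)$. Then:
\begin{enumerate}[a)]
\item $\slimsup\Fb(x)^{-1}\sum_{t=k}^\ell\prob(X_0>cx,X_t>cx)\le c^{-\gamma}\varepsilon_k$ for all $k\ge1$.
\item $\slimsup\lambda^{-1}\E U^2<\infty$, and $\slimsup\lambda^{-1}\E(U^2\ind(U>T))\to0$ as $T\to\infty$.
\item If $f$ is admissible with constants $c$ and $C$, then $\sum_{s=1}^\ell|f_s|\le CU$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem_moments}
If $f$ is admissible, then $\slim\lambda^{-1}\E\xi_f(x,\ell)=\mu(f)$. If, in addition, $f(\cdot,1)$ is continuous, then $\slim\lambda^{-1}\E\xi_f(x,\ell)^2=\tau^2(f)<\infty$. Moreover, $\tau^2(\psi)>0$.
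\end{lemma}

\begin{lemma}\label{lem_bias}
As $x\to\infty$, uniformly in $\ell\ge1$,
\[
\frac{\E\xi_\psi(x,\ell)}{\ell}=G(x)-\gamma\int_x^\infty G(y)\,\frac{dy}y+\bO\bigg(\Fb(x)\Big(\frac{\log^2x}{\ell}+\lambda+\frac1x\Big)\bigg).
\]
\end{lemma}

\begin{lemma}\label{lem_coupling}
We have $\log M_N/\log N\toas1/\gamma$, and the probability that $\mathcal I_k$ contains a geometric record tends to $0$. Let $\ell_k:=2k+1-\lceil\sqrt k\rceil$. On an extension of the probability space there are independent vectors $\mathbf X_k^*$, distributed as $(X_1,\dots,X_{\ell_k})$, with the following property. Let $M_k^*$ be the maximum of $1$ and the entries of $\mathbf X_1^*,\dots,\mathbf X_k^*$, and let $\xi_{f,k}$ be $\xi_f(M_{k-1}^*,\ell_k)$ computed from $\mathbf X_k^*$. Then, for each admissible $f$, almost surely for all large $k$,
\[
M_{k-1}^*=M_{k^2-1}\qquad\text{and}\qquad\sum_{j\in\mathcal I_k}f(Z_j,E_j)=\xi_{f,k}.
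\]
\end{lemma}

These lemmas lead to a strong law for the geometric records and their echo indicators.

\begin{theorem}\label{thm_slln}
Assume (C1)--(C3). For every admissible $f$,
\[
\frac1{\log N}\sum_{j=2}^Nf(Z_j,E_j)\toas\frac{\mu(f)}{\theta}\quad\text{as }N\to\infty.
\]
\end{theorem}
\begin{proof}
Let $\E_k$ denote conditional expectation given $\mathbf X_1^*,\dots,\mathbf X_k^*$. Put $\lambda_k:=\ell_k\Fb(M_{k-1}^*)$ and $\Lambda_k:=\lambda_1+\dots+\lambda_k$. By Lemma \ref{lem_coupling}, $M_k^*=k^{2/\gamma+\so(1)}$ and $\lambda_k=k^{-1+\so(1)}$ a.s. Hence Lemmas \ref{lem_ui} and \ref{lem_moments} apply along the sequence $(M_{k-1}^*,\ell_k)$, and
\[
\E_{k-1}\xi_{f,k}=(\mu(f)+\so(1))\lambda_k,\qquad \E_{k-1}\xi_{f,k}^2=\bO(\lambda_k)\quad\text{a.s.}
\]
The event $\{M_k^*>M_{k-1}^*\}$ occurs infinitely often and has conditional probability at most $\lambda_k$. So $\Lambda_k\to\infty$ a.s., by the conditional Borel--Cantelli lemma. Since $\Lambda_k$ is predictable and $\sum_k\lambda_k/\Lambda_k^2<\infty$, the martingale strong law \cite[Theorem 2.18]{HH80} gives
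\begin{equation}\label{eq_ratio}
\frac1{\Lambda_k}\sum_{i=1}^k\xi_{f,i}\toas\mu(f).
\end{equation}
For $f(z,e)=\log_+z$, the sum telescopes to $\log M_k^*$, and $\mu(f)=\theta/\gamma$ by \eqref{eq_mu}. Therefore
\begin{equation}\label{eq_Lambda}
\Lambda_k\sim\frac\gamma\theta\log M_k^*\sim\frac{\log (k^2)}{\theta}\quad\text{a.s.}
\end{equation}
By Lemma \ref{lem_coupling}, this proves the theorem along $N=k^2-1$. An incomplete window $\mathcal I_k$ eventually contributes at most $\xi_{|f|,k}$ in absolute value. This is $\so(\log k)$ a.s., by \eqref{eq_ratio} applied to $|f|$ and \eqref{eq_Lambda}.
\end{proof}

We can now identify the limit of the estimator. As it is a discontinuous function of the ratios, we require that the clusters put no mass on the grid:
\begin{equation}\label{eq_atoms}
\prob(\Theta_t=\delta a^k)=0\quad\text{for all }t\ge1,\ k\ge0.
\end{equation}
With $\beta:=\delta^{\gamma/m}$ and $\beta^\infty=0$, define
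\[
\rho:=\E\big((\delta W)^\gamma\mid\delta W<1\big),\qquad \rho_m:=\E\big(\beta^{J(1/W)}\mid\delta W<1\big).
\]

\begin{theorem}\label{thm_limit}
Assume (C1)--(C3) and \eqref{eq_atoms}, and let $A>0$. Then:
\begin{enumerate}[a)]
\item The number of geometric records up to time $N$ is a.s.\ equivalent to $\theta^{-1}\delta^{-\gamma}\prob(\delta W<1)\log N$. The proportion of echoes among them converges a.s.\ to $\rho$, and $\rho\le1-\theta$.
\item As $N\to\infty$ and $n\to\infty$, respectively,
\[
\hat\gamma_N\toas\frac{\gamma}{1-\rho},\qquad
\hat\gamma^A_{\delta,m,n}\toas\gamma_{\delta,m}:=m\log_\delta\Big(\frac{\beta-\rho_m}{1-\rho_m}\Big).
\]
\item Both limits are finite and at least $\gamma$. Each of them equals $\gamma$ if and only if
\[
\prob(0<W<1/\delta)=0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq_atoms}, the functions $\ind(z>\delta)$ and $J(z)$ are admissible. Let $\pi:=\prob(\delta W<1)$, and observe that
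\[
\pi(1-\rho)=\E\big(1-(\delta W)^\gamma\big)_+\ge\theta>0.
\]
In particular, $\pi>0$ and $\rho\le1-\theta$. By \eqref{eq_mu},
\[
\mu(\ind(z>\delta))=\delta^{-\gamma}\pi,\qquad
\mu(\ind(z>\delta,e=0))=\gamma\,\mu(\log_+(z/\delta))=\delta^{-\gamma}\pi(1-\rho).
\]
Theorem \ref{thm_slln} now gives a) and the first limit in b). Next, $\delta a^kW<1$ if and only if $k<J(1/W)$, so
\[
\mu(J)=\delta^{-\gamma}\sum_{k\ge0}\beta^k\,\prob(\delta a^kW<1)
=\delta^{-\gamma}\,\frac{\E(1-\beta^{J(1/W)})}{1-\beta}=\delta^{-\gamma}\pi\,\frac{1-\rho_m}{1-\beta}.
\]
Thus the fraction in \eqref{eq_source} converges a.s.\ to $(1-\beta)/(1-\rho_m)$. We have $J(1/W)\ge1$ on $\{\delta W<1\}$, and $J(1/W)\ge2$ on $\{W<1\}$, an event of probability at least $\theta$. Hence $\rho_m<\beta$, and the second limit in b) follows and is finite.

Finally, $(\beta-\rho_m)/(1-\rho_m)\le\beta$, with equality if and only if $\rho_m=0$. Each of $\rho$ and $\rho_m$ vanishes if and only if $W=0$ a.s.\ on $\{\delta W<1\}$. This proves c).
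\end{proof}

\subsection{A corrected estimator}

For right-censored heavy-tailed data, Beirlant et al.\ \cite{BGDF07} adjust Hill's estimator by the proportion of uncensored observations. We do the same, treating the echoes as censored. They are removed from the numerator of $\hat\gamma_N$ and kept in its denominator:
\[
\tilde\gamma_N:=\frac1{\Delta_N}\sum_{j=2}^N\ind(Z_j>\delta,\ E_j=0).
\]
Its variability is estimated window by window, through
\[
\Sigma_N^2:=\sum_{k\ge1}\bigg(\sum_{j\in\mathcal I_k,\ 2\le j\le N}\Big(\ind(Z_j>\delta,E_j=0)-\tilde\gamma_N\log_+(Z_j/\delta)\Big)\bigg)^2.
\]
Only geometric records contribute to these sums. The next result does not require \eqref{eq_atoms}.

\begin{theorem}\label{thm_clt}
Assume (C1)--(C3) and let $\delta\in(0,1)$. Then, as $N\to\infty$:
\begin{enumerate}[a)]
\item $\tilde\gamma_N\toas\gamma$.
\item If (C4) also holds, then
\[
\sqrt{\log N}\,(\tilde\gamma_N-\gamma)\Rightarrow\mathcal N\bigg(0,\frac{\gamma^2\,\theta\,\tau^2(\psi)}{\big(\E(\delta^{-\gamma}-W^\gamma)_+\big)^2}\bigg)
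\quad\text{and}\quad
\frac{\Delta_N}{\Sigma_N}(\tilde\gamma_N-\gamma)\Rightarrow\mathcal N(0,1).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\Delta_N(\tilde\gamma_N-\gamma)=\sum_{j=2}^N\psi(Z_j,E_j)$. By Theorem \ref{thm_slln} and \eqref{eq_mu}, this sum is $\so(\log N)$ a.s., while
\begin{equation}\label{eq_Delta}
\frac{\Delta_N}{\log N}\toas\frac{\E(\delta^{-\gamma}-W^\gamma)_+}{\gamma\theta}>0.
\end{equation}
This proves a).

For b), we keep the notation of the proof of Theorem \ref{thm_slln} and put $k=\lfloor\sqrt N\rfloor$. By Lemma \ref{lem_coupling},
\[
\sum_{j=2}^N\psi(Z_j,E_j)=\sum_{i<k}\xi_{\psi,i}+\bO_\prob(1).
\]
Apply Lemma \ref{lem_bias} with $x=M_{i-1}^*=i^{2/\gamma+\so(1)}$ and $\ell=\ell_i\sim2i$. The quantity $\ell^{-1}\log^2x+\lambda+1/x$ then decays like a power of $i$. So (C4) and \eqref{eq_Lambda} give $\E_{i-1}\xi_{\psi,i}=\so(\lambda_i/\sqrt{\Lambda_i})$ a.s. Since $\sum_{i<k}\lambda_i/\sqrt{\Lambda_i}\le2\sqrt{\Lambda_k}$,
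\begin{equation}\label{eq_drift}
\sum_{i<k}|\E_{i-1}\xi_{\psi,i}|=\so(\sqrt{\log N})\quad\text{a.s.}
\end{equation}

Let $d_i:=\xi_{\psi,i}-\E_{i-1}\xi_{\psi,i}$. These are square-integrable martingale differences, by Lemma \ref{lem_ui} c) and $M_{i-1}^*\ge1$. By Lemma \ref{lem_moments}, $\E_{i-1}d_i^2\sim\tau^2(\psi)\lambda_i$, so
\[
\frac1{\log N}\sum_{i<k}\E_{i-1}d_i^2\toas\frac{\tau^2(\psi)}\theta.
\]
As $\E_{i-1}\xi_{\psi,i}\to0$, Lemma \ref{lem_ui} shows that $\limsup_i\lambda_i^{-1}\E_{i-1}(d_i^2\ind(|d_i|>T))\to0$ a.s.\ as $T\to\infty$. With \eqref{eq_Lambda}, this gives the conditional Lindeberg condition for the array $\{d_i/\sqrt{\log N}\}_{i<k}$. Under these two conditions, \cite[Corollary 3.1 and Theorem 2.23]{HH80} yield
\begin{equation}\label{eq_mclt}
\frac{\sum_{i<k}d_i}{\sqrt{\log N}}\Rightarrow\mathcal N\Big(0,\frac{\tau^2(\psi)}\theta\Big),\qquad
\frac{\sum_{i<k}d_i^2}{\log N}\to\frac{\tau^2(\psi)}\theta\ \text{ in probability}.
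\end{equation}
The first assertion of b) follows from \eqref{eq_Delta}--\eqref{eq_mclt}.

For the second, let $h(z,e):=\log_+(z/\delta)$. Since $\sum_{i<k}\E_{i-1}\xi_{h,i}^2=\bO(\log N)$ a.s., Lenglart's inequality gives $\sum_{i<k}\xi_{h,i}^2=\bO_\prob(\log N)$. By Lemma \ref{lem_coupling} and the triangle inequality for the Euclidean norm,
\[
\bigg|\Sigma_N-\Big(\sum_{i<k}d_i^2\Big)^{1/2}\bigg|
\le\sum_{i<k}|\E_{i-1}\xi_{\psi,i}|+|\tilde\gamma_N-\gamma|\Big(\sum_{i<k}\xi_{h,i}^2\Big)^{1/2}+\bO_\prob(1)=\so_\prob(\sqrt{\log N}).
\]
So $\Sigma_N^2/\log N\to\tau^2(\psi)/\theta>0$ in probability, and Slutsky's theorem finishes the proof.
\end{proof}

Consequently, if $z_{1-\alpha/2}$ is the standard normal quantile, the interval
\begin{equation}\label{eq_ci}
\tilde\gamma_N\pm z_{1-\alpha/2}\,\Sigma_N/\Delta_N
\end{equation}
has asymptotic coverage $1-\alpha$ under (C1)--(C4). It needs no model for the dependence.

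\begin{remark}\label{rem_iid}
The correction costs nothing asymptotically for i.i.d.\ data. In that case $G(x)=\Fb(\delta x)(1+\bO(\Fb(x)\log^2x))$. Suppose that $L$ is differentiable with $xL'(x)/L(x)=\so((\log x)^{-1/2})$, which is implied by the hypothesis of \cite{AGLLS}. Then (C4) follows from
\[
\Fb(x)-\gamma\int_x^\infty\Fb(y)\frac{dy}y=-\int_x^\infty\Fb(y)\frac{yL'(y)}{L(y)}\frac{dy}y.
\]
Also, $W=0$, $\theta=1$ and $\tau^2(\psi)=\delta^{-\gamma}$, so the asymptotic variance is $\gamma^2\delta^\gamma$. The number of records is equivalent to $\log N$, and $\gamma^2\delta^\gamma$ is the infimum over $m$ of the variances $\sigma_{\delta,m}^2$ found in \cite{AGLLS}.
\end{remark}

\begin{remark}
The range of indices in Theorem \ref{thm_twin} cannot be enlarged. Since $\hat\gamma_N\ge\tilde\gamma_N$, we have $\liminf_N\hat\gamma_N\ge\gamma$ a.s.\ under (C1)--(C3). This lower limit is a function of $\mathbf Y$, and it equals $\gamma'$ almost surely under $\mathsf P$. Hence the tail indices of the sequences satisfying (C1)--(C3) for which the law of $\mathbf Y$ is not singular to $\mathsf P$ form exactly the interval $(0,\gamma']$.
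\end{remark}

\begin{remark}
Once times are available, $\log N/\log M_N$ is also consistent. Estimators of this kind are studied by Zeevi and Glynn \cite{ZG04}. Unlike $\tilde\gamma_N$, this ratio depends on the unit of measurement.
\end{remark}

\subsection{Proofs of Lemmas \ref{lem_ui}--\ref{lem_coupling}}\label{sec_proofs}

\begin{proof}[Proof of Lemma \ref{lem_ui}]
We have $\prob(X_0>cx,X_t>cx)\le\Fb(cx)^2+b(t)$. By (C2) and $\lambda\to0$, the sum of these bounds over $\log^2(cx)<t\le\ell$ is $\so(\Fb(x))$. The remaining lags are covered by the definition of $\varepsilon_k$ and by $\Fb(cx)\sim c^{-\gamma}\Fb(x)$. This proves a).

Write $U=H+D$, where $H$ is the number of exceedances of $cx$ and $D=\log_+(M_\ell/x)$. If $H\ge4k$, each exceedance is at distance at least $k$ from at least $H/2$ others. Thus
\[
H^2\ind(H\ge4k)\le4\,\#\{(s,t):1\le s,\ s+k\le t\le\ell,\ X_s>cx,\ X_t>cx\},
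\]
and a) gives $\slimsup\lambda^{-1}\E(H^2\ind(H\ge4k))\le4c^{-\gamma}\varepsilon_k$. By Potter's bounds, $\E D^3\le\ell\,\E(\log_+(X_0/x))^3=\bO(\lambda)$. The second claim in b) now follows from
\[
U^2\ind(U>T)\le4H^2\ind(H>T/2)+4D^2\ind(D>T/2).
\]
The first follows from the second, since $\prob(U>0)\le\ell\,\Fb(cx)$.

For c), note that $f_s=0$ unless $X_s>cx$, and that $\sum_{s=1}^\ell\log_+(X_s/\max\{x,M_{s-1}\})$ telescopes to $D$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_moments}]
Suppose first that $f$ is bounded, and fix $k\ge1$. The terms with $s\le k$ contribute $\bO(k\Fb(x))=\so(\lambda)$ to $\E\xi_f$. For $s>k$, remove $X_1,\dots,X_{s-k-1}$ from the running maximum. This changes $f_s$ only if $X_s>cx$ and $X_i>x$ for some $1\le i<s-k$. By Lemma \ref{lem_ui} a), the total change in $\E\xi_f$ is at most $C(\varepsilon_k+\so(1))\lambda$.

The modified term is a bounded function of $(X_{s-k},\dots,X_s)/x$ that vanishes unless $X_s>cx$. Let $w:=\max_{1\le i\le k}\Theta_{-i}$. This function can be discontinuous at $u(\Theta_{-k},\dots,\Theta_0)$ in three cases only: $uw=1$; $u$ is a discontinuity of $f(\cdot,0)$; or $1/w$ is a discontinuity of $f(\cdot,1)$. The first two cases are null because $\nu$ has no atoms. The third is null by admissibility and \eqref{eq_timechange}. So \eqref{eq_tail} applies, and its limit is $\mu(f)$ with $w$ in place of $W$. Almost surely, $w=W$ for all large $k$. Letting $k\to\infty$ proves the first claim for bounded $f$.

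Assume also that $f(\cdot,1)$ is continuous, and fix $t\ge0$. We apply the same argument to $f_sf_{s+t}$, removing $X_1,\dots,X_{s-k-1}$ from both running maxima. The third case does not arise, so for each realization of $\{\Theta_i\}$ only countably many $u$ give a discontinuity. Therefore
\[
\slim\lambda^{-1}\sum_{s=1}^{\ell-t}\E(f_sf_{s+t})=\int\E(f_0^uf_t^u)\,\nu(du).
\]
By Lemma \ref{lem_ui} a), $\sum_{t\ge k}\sum_s\E|f_sf_{s+t}|\le C(\varepsilon_k+\so(1))\lambda$. All this holds for $|f|$ too, so the series defining $\tau^2(f)$ converges absolutely. Expanding $\xi_f^2$ and letting $k\to\infty$ proves the second claim for bounded $f$.

For general $f$, the truncation $f^T:=\max\{-T,\min\{f,T\}\}$ is admissible. By Lemma \ref{lem_ui} c), $|\xi_f-\xi_{f^T}|\le CU\ind(CU>T)$. By part b) of that lemma, the first two moments of this bound, divided by $\lambda$, have $\slimsup$ tending to $0$ as $T\to\infty$. Moreover, $\mu(f^T)\to\mu(f)$ by dominated convergence. If $f(\cdot,1)$ is continuous, the bounded case gives $\tau^2(|f^T|)\le C^2\slimsup\lambda^{-1}\E U^2$ for all $T$. Then $\tau^2(|f|)<\infty$ by monotone convergence, and $\tau^2(f^T)\to\tau^2(f)$ by dominated convergence. Both claims follow.

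It remains to show that $\tau^2(\psi)>0$. For $f=\ind(z>1,e=0)$ we have $\xi_f=\ind(M_\ell>x)$, so $\slim\lambda^{-1}\prob(M_\ell>x)=\theta$. Let $v:=\min\{1/\delta,\exp(1/(2\gamma))\}>1$. On the event $\{\delta x<M_\ell\le v\delta x\}$, each $s$ with $X_s>\delta x$ has $\psi_s=1-\gamma\log(X_s/(\delta x))\ge1/2$, and the other terms vanish. Hence $\tau^2(\psi)\ge\theta\delta^{-\gamma}(1-v^{-\gamma})/4>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_bias}]
We have the identity
\[
\psi_s=\ind(X_s>\delta x,\ M_{s-1}\le x)-\gamma\int_x^\infty\ind(X_s>\delta y,\ M_{s-1}\le y)\,\frac{dy}y.
\]
So $\ell^{-1}\E\xi_\psi(x,\ell)=\widetilde G(x)-\gamma\int_x^\infty\widetilde G(y)\,dy/y$, where $\widetilde G:=\ell^{-1}\sum_{s=0}^{\ell-1}G_s$. For every $s$, $|G_s(y)-G(y)|\le\Fb(\delta y)$. If $\log^2y<s<\ell$, then
\[
|G_s(y)-G(y)|\le\sum_{\log^2y<t\le\ell}\prob(X_0>\delta y,X_{-t}>y)\le\ell\,\Fb(y)\Fb(\delta y)+\sum_{t>\log^2y}b(t).
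\]
The last sum decays faster than any power of $y$. Thus, for all large $y$ and all $\ell$,
\[
|\widetilde G(y)-G(y)|\le C\,\Fb(y)\Big(\frac{\log^2y}\ell+\ell\,\Fb(y)+\frac1y\Big).
\]
Integrating each of the three terms by Karamata's theorem gives the result.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_coupling}]
The first limit is of a known type \cite{ZG04}, and we include the short argument. Let $\eta\in(0,1)$. The series $\sum_j\Fb(j^{(1+\eta)/\gamma})$ converges. With $x=N^{(1-\eta)/\gamma}$ and $g=\lceil N^{\eta/2}\rceil$, keeping only every $g$-th observation gives
\[
\prob(M_N\le x)\le(1-\Fb(x))^{\lfloor N/g\rfloor}+Nb(g).
\]
This is summable in $N$, since $\lfloor N/g\rfloor\Fb(x)=N^{\eta/2+\so(1)}$. The Borel--Cantelli lemma yields $\log M_N/\log N\toas1/\gamma$.

Put $y_k:=k^{7/(4\gamma)}$, so that $y_k/M_{k^2-1}\to0$ a.s.\ and $\Fb(y_k)=k^{-7/4+\so(1)}$. The probability that some observation in $\mathcal I_k$ exceeds $y_k$ tends to $0$. This proves the second claim.

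Call the first $\lceil\sqrt k\rceil$ indices of $\mathcal I_k$ its gap, and let $\mathbf X_k$ be the vector of the other $\ell_k$ observations. As $\sum_k\lceil\sqrt k\rceil\Fb(y_k)<\infty$, almost surely for all large $k$ the observations in the gap are at most $y_k$. They then set no record and contribute nothing to the sum of $f$ over $\mathcal I_k$.

By Berbee's coupling lemma \cite{Berbee79}, there are independent vectors $\mathbf X_k^*$, with the laws of the $\mathbf X_k$, such that $\prob(\mathbf X_k^*\ne\mathbf X_k)\le b(\lceil\sqrt k\rceil)$. These bounds are summable, so a.s.\ $\mathbf X_k^*=\mathbf X_k$ for all large $k$. Since $M_N\to\infty$, the finitely many exceptional windows eventually have no effect on either maximum. Thus $M_{k-1}^*=M_{k^2-1}$ for all large $k$, and the last identity follows from the definition of $\xi_f$.
\end{proof}

\section{An explicit example and an application}\label{sec_examples}

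Consider first the moving maximum $X_t=\max\{P_t,\phi P_{t-1}\}$, where $\phi\in(0,1)$ and the $P_t$ are i.i.d.\ Fr\'echet variables of index $\gamma$. This sequence is $1$-dependent and satisfies (C1)--(C3). A large value of $X_0$ comes from $P_0$ or from $P_{-1}$, with limiting odds $1:\phi^\gamma$. Hence
\[
\prob(W=0)=\theta=\frac1{1+\phi^\gamma},\qquad\prob(W=1/\phi)=1-\theta.
\]
Suppose that $\phi$ is not a grid point $\delta a^k$. By Theorem \ref{thm_limit}, the estimator of \cite{AGLLS} is consistent if and only if $\phi<\delta$. For $\phi>\delta$ we have $\rho=\delta^\gamma/(1+\phi^\gamma)$, and $\rho/(1-\theta)\to1$ as $\phi\downarrow\delta$. So the upper bound $\gamma/\theta$ for the limit of $\hat\gamma_N$ is sharp. For $\gamma=1$, $\phi=1/2$, and the values $\delta=0.4$ and $m=5$ used in \cite{AGLLS}, we obtain $J(\phi)=2$, $\rho_m=\beta^2/3$ and $\gamma_{\delta,m}\approx1.34$.

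\subsection{Application to GARCH returns}

In the preceding example, a small enough $\delta$ removes the bias. For the standard model of daily returns, no value of $\delta$ does. The absolute returns of a GARCH(1,1) process with conditional variance $\sigma_t$ are
\begin{equation}\label{eq_garch}
X_t=\sqrt{\sigma_t}\,|\zeta_t|,\qquad\sigma_{t+1}=\alpha_0+\Phi_t\sigma_t,\qquad\Phi_t=\alpha_1\zeta_t^2+\alpha_2,
\end{equation}
where $\alpha_0,\alpha_1>0$, $\alpha_2\ge0$, and the $\zeta_t$ are i.i.d.\ with mean $0$ and variance $1$.

\begin{theorem}\label{thm_garch}
Assume that $\zeta_0$ has a positive density on $\R$, and that $\E\Phi_0^{\gamma/2}=1$ and $\E|\zeta_0|^{\gamma+\eta}<\infty$ for some $\gamma,\eta>0$. Then the stationary solution of \eqref{eq_garch} has tail index $\gamma$ and, for all $\delta\in(0,1)$, $m\ge2$ and $A>0$:
\begin{enumerate}[a)]
\item $\hat\gamma^A_{\delta,m,n}\toas\gamma_{\delta,m}>\gamma$. Almost surely, the confidence interval of \cite{AGLLS} excludes $\gamma$ for all large $n$.
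\item $\tilde\gamma_N$ is strongly consistent and asymptotically normal, and \eqref{eq_ci} has asymptotic coverage $1-\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
By strict convexity, $\E\Phi_0^q<1$ for $0<q<\gamma/2$, so $\E\log\Phi_0<0$. The stationary solution therefore exists and, because of the positive density, is geometrically $\beta$-mixing \cite{FZ06}. By Lemma \ref{lem_rate}, we may apply Lemma \ref{lem_sre} to $X_t^2=\sigma_t\zeta_t^2$, with $\kappa=\gamma/2$. Hence $\{X_t\}$ satisfies (C1)--(C4) with index $\gamma$ and, for $t\ge1$ and Borel $g\ge0$,
\[
\E g(\Theta_t)=\frac1{\E|\zeta_0|^\gamma}\,\E\bigg(|\zeta_0|^\gamma\,g\Big(\frac{\sqrt{\Phi_0\cdots\Phi_{t-1}}\,|\zeta_t|}{|\zeta_0|}\Big)\bigg).
\]
Since $\zeta_t$ has a density and is independent of the other variables, $\Theta_t$ has no atoms, and \eqref{eq_atoms} holds. Also, $\E\Theta_1^\gamma=\E\Phi_0^{\gamma/2}=1$, so \eqref{eq_timechange} gives $W\ge\Theta_{-1}>0$ a.s. It follows that
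\[
\prob(0<W<1/\delta)\ge\prob(W<1)\ge\theta>0.
\]
Theorem \ref{thm_limit} gives the limit in a). The interval of \cite{AGLLS} is centered at $\hat\gamma^A_{\delta,m,n}$, and its length is $n^{-1/2}$ times a continuous function of its center. It therefore shrinks to $\gamma_{\delta,m}$. Part b) follows from Theorem \ref{thm_clt}.
\end{proof}

The hypotheses hold for every strictly stationary GARCH(1,1) process with Gaussian innovations and $\alpha_1>0$. If the Dow Jones returns follow a model covered by the theorem, the estimates in \cite{AGLLS} target a number above the tail index. This is an asymptotic statement. We have not reanalyzed the data, and we make no claim about the size of the error in that sample.

\section{Conclusions and future work}\label{sec_concl}

For a weakly dependent stationary sequence, the values of the geometric records give an asymptotic upper bound for the tail index, and in general they give no lower bound. The reason is that the threshold moves during a cluster, which censors the ratios observed after the move. Knowing which measured items follow closely on the current record is enough to undo this effect. We therefore recommend that the times of geometric records be stored together with their values.

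Two questions remain open.
\begin{itemize}
\item Our proofs use geometric mixing and a positive extremal index. We do not know what happens under long memory or when $\theta=0$.
\item We have not shown that $\tilde\gamma_N$ is efficient under dependence. Other weightings within a cluster may reduce its variance, and the choice of windows in samples with few records calls for a numerical study.
\end{itemize}

\appendix
\section{Two lemmas on stochastic recurrences}

Regular variation and conditions like (C3) are well known for the recurrences below \cite{MS00,KSW19}. We prove them together with (C4), because the same estimates give all three.

\begin{lemma}\label{lem_sre}
Let $\{(\Phi_t,\omega_t,P_t)\}_{t\in\Z}$ be i.i.d.\ nonnegative vectors, with $\omega_0$ bounded and $P_0>0$. Let $\sigma_t>0$ be the causal stationary solution of $\sigma_{t+1}=\Phi_t\sigma_t+\omega_t$. Assume that, for some $\kappa,\eta,c_0>0$ and $0<q<\min\{1,\kappa\}$,
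\[
\prob(\sigma_0>x)=c_0x^{-\kappa}+\bO(x^{-\kappa-\eta}),\qquad\E\Phi_0^{\kappa+\eta}+\E P_0^{\kappa+\eta}<\infty,\qquad\E\Phi_0^q<1.
\]
Then, for every $\gamma>0$, the sequence $X_t=(\sigma_tP_t)^{\kappa/\gamma}$ satisfies (C1) with index $\gamma$, (C3), and (C4) for every $\delta$. With $\Pi_t:=\Phi_0\cdots\Phi_{t-1}P_t$, the law of $\Theta_t$, $t\ge0$, is that of $(\Pi_t/P_0)^{\kappa/\gamma}$ under the probability measure $P_0^\kappa\,d\prob/\E P_0^\kappa$.
\end{lemma}
\begin{proof}
Take first $\gamma=\kappa$. For $t\ge0$,
\[
\sigma_0\Pi_t\le X_t\le\sigma_0\Pi_t+R_t,\qquad R_t:=\|\omega_0\|_\infty\,P_t\sum_{i=1}^t\Phi_i\cdots\Phi_{t-1}.
\]
Given $k\ge1$ and weights $w_0,\dots,w_k\in[0,1/\delta]$, let $\Pi:=\max_tw_t\Pi_t$ and $R:=\max_tw_tR_t$. Their moments of order $\kappa+\eta$ are at most $K^k$, for a constant $K>1$. The bound $|\prob(\sigma_0>y)-c_0y^{-\kappa}|\le Cy^{-\kappa-\eta}$ holds for all $y>0$, and $\Pi$ is independent of $\sigma_0$. So
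\[
\prob(\sigma_0\Pi>x)=c_0\E(\Pi^\kappa)x^{-\kappa}+\bO(K^kx^{-\kappa-\eta}).
\]
Let $\eta':=\eta/(1+\kappa+\eta)$. By Markov's inequality, $\prob(R>x^{1-\eta'})\le K^kx^{-\kappa-\eta'}$. Using the last display at $x$ and at $x-x^{1-\eta'}$, we obtain, uniformly in $k$,
\begin{equation}\label{eq_breiman}
\prob\Big(\max_{0\le t\le k}w_tX_t>x\Big)=c_0\E(\Pi^\kappa)x^{-\kappa}+\bO(K^kx^{-\kappa-\eta'}).
\end{equation}
Convergence on complements of rectangles determines regular variation for nonnegative vectors. Thus $(X_0,\dots,X_k)$ is regularly varying, and its limit measure is proportional to the image of $\nu\otimes\prob$ under $u(\Pi_0,\dots,\Pi_k)$. This gives (C1), the law of $\Theta_t$, and $\Fb(x)\sim c_0\E(P_0^\kappa)x^{-\gamma}$. Taking the difference of \eqref{eq_breiman} for the weights $(1,\dots,1,1/\delta)$ and $(1,\dots,1,0)$, we find constants $c_k$ with
\begin{equation}\label{eq_Gk}
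G_k(x)=c_kx^{-\gamma}+\bO(K^kx^{-\gamma-\eta'}),\quad\text{uniformly in }k\ge1.
\end{equation}

Next, fix $r\in(\E\Phi_0^q,1)$ and let $t\ge1$. The variables $\Phi_1\cdots\Phi_{t-1}P_t$ and $R_t$ are independent of $(\Phi_0\sigma_0,X_0)$, and their $q$-th moments are at most $Cr^t$ and $C$, respectively. Since $\Phi_0\sigma_0\le\sigma_1$ and $q<\kappa$,
\[
\E\big((\Phi_0\sigma_0)^q\ind(X_0>x)\big)\le x^q\Fb(x)+\E\big(\sigma_1^q\ind(\sigma_1>x)\big)\le Cx^q\Fb(x).
\]
Markov's inequality and the subadditivity of $y\mapsto y^q$ now give, for large $x$,
\begin{equation}\label{eq_pair}
\prob(X_t>x\mid X_0>x)\le C(r^t+x^{-q}),\qquad t\ge1.
\end{equation}

For general $\gamma$ we take a power of the sequence just studied. This preserves (C1), and it preserves the form of \eqref{eq_Gk} and \eqref{eq_pair} after a change of $\delta$, $q$ and $\eta'$. Condition (C3) follows from \eqref{eq_pair}. The same bound gives $0\le G_k(x)-G_{k+1}(x)\le Cx^{-\gamma}(r^k+x^{-q})$. Letting $x\to\infty$ shows that $|c_k-c_{k+1}|\le Cr^k$, so $c_k=c_\infty+\bO(r^k)$. Likewise, for $k\le\log^2x$,
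\[
|G(x)-G_k(x)|\le Cx^{-\gamma}(r^k+x^{-q}\log^2x).
\]
Choose $k=\lfloor\eta'\log x/(2\log K)\rfloor$ here and in \eqref{eq_Gk}. Then $G(x)=c_\infty x^{-\gamma}+\bO(x^{-\gamma-\eta''})$ for some $\eta''>0$, which implies (C4).
\end{proof}

Rates of convergence such as the following go back to Goldie \cite{Goldie91}. We include a proof of the version that we use.

\begin{lemma}\label{lem_rate}
Let $\Phi>0$ have a density, with $\E\Phi^\kappa=1$ and $\E\Phi^{\kappa+\eta_0}<\infty$ for some $\kappa,\eta_0>0$. Let $\omega>0$ be a constant, and let $\sigma>0$ be independent of $\Phi$ and distributed as $\Phi\sigma+\omega$. Then $\prob(\sigma>x)=c_0x^{-\kappa}+\bO(x^{-\kappa-\eta})$ for some $c_0,\eta>0$.
\end{lemma}
\begin{proof}
By the Kesten--Goldie theorem \cite{Kesten73,Goldie91}, $\prob(\sigma>x)\sim c_0x^{-\kappa}$ with $c_0>0$. For $0<\Re s<\kappa$,
\[
(1-\E\Phi^s)\,\E\sigma^s=\E\big((\Phi\sigma+\omega)^s-(\Phi\sigma)^s\big).
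\]
On the strip $\kappa/4\le\Re s\le\kappa+1/2$ we have $|(y+\omega)^s-y^s|\le C|s|(1+y^{(\Re s-1)_+})$ for $y>0$. So the right-hand side is analytic and $\bO(|s|)$ inside this strip.

The function $1-\E\Phi^s$ is analytic for $0<\Re s<\kappa+\eta_0$. It has a simple zero at $\kappa$ and, since $\Phi$ has a density, no other zero with $0<\Re s\le\kappa$. By the Riemann--Lebesgue lemma, it tends to $1$ as $|\Im s|\to\infty$, locally uniformly in $\Re s$. Hence, for small $\eta>0$, $\E\sigma^s$ extends meromorphically to a neighborhood of $\kappa/2\le\Re s\le\kappa+3\eta$. Its only pole there is a simple one at $\kappa$, and it is $\bO(|s|)$ at infinity.

Mellin inversion and a shift of the contour to $\Re s=\kappa+3\eta$ give, for some constant $c_1$, as $y\downarrow0$,
\[
\Psi(y):=\frac12\E(y-1/\sigma)_+^2=\frac1{2\pi i}\int_{\Re s=\kappa/2}\frac{y^{s+2}\,\E\sigma^s}{s(s+1)(s+2)}\,ds=c_1y^{\kappa+2}+\bO(y^{\kappa+2+3\eta}).
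\]
The function $\Psi$ is the twice iterated integral of the nondecreasing function $\prob(1/\sigma<y)$. The latter therefore lies between the backward and forward second difference quotients of $\Psi$ at $y$. With step $y^{1+\eta}$, both quotients equal $c_1(\kappa+2)(\kappa+1)y^\kappa+\bO(y^{\kappa+\eta})$. Putting $y=1/x$ completes the proof.
\end{proof}

\end{document}
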